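\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\kl}{\textnormal{KL}}
\newcommand{\dd}{\mathrm d}
\def\RR{\mathbb R}
\def\NN{\mathbb N}
\def\FF{\mathbb F}
\def\XX{\mathbb X}
\def\EE{\mathbb E}

\begin{document}

\begin{center}
{\bf\LARGE On the Likelihood Ratio of an Inconsistent Posterior:\\[3pt] Narrow Windows and the Rigidity of Barron's Counterexample}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bariletto and Walker showed that, in a $\beta$-bounded model with Kullback--Leibler (KL) support, a Hellinger inconsistent posterior must repeatedly place mass on a window of values of the log-likelihood ratio, whose width is a small multiple of the sample size. In Barron's counterexample the window is a single point. We determine how narrow it can be in other models. Call a density flat if, like Barron's, it is the true density conditioned on a set, and let $\varepsilon_N\to0$ be the rate determined by the prior mass of KL neighborhoods. Consider the densities that are at least a fixed $L^1$ distance from the flat ones and whose log-likelihood ratio lies in a nonrandom window of width $L$. For every prior with KL support, their expected posterior mass is $O((L+1)\varepsilon_N)$ on average over the first $N$ sample sizes. Atomless priors on uniformly bounded densities attain this order for every rate $N^{-a}$, $0<a<1/2$, and for arbitrarily slow rates. Thus bounded windows asymptotically force Barron's form outside a set of sample sizes of density zero, while windows of diverging width do not. Every set of density zero can be exceptional. If the ratio to the true density is bounded above and away from zero, $\varepsilon_N$ improves to $N^{-1/2}+\varepsilon_N^2\ln(1/\varepsilon_N)$, which for polynomial rates is optimal up to the logarithm.
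\end{abstract}

\section{Introduction}

This article concerns the fine structure of posterior inconsistency in Bayesian density estimation. When the true density $f_\star$ is in the Kullback--Leibler (KL) support of the prior, the posterior is weakly consistent \cite{schwartz}. Andrew Barron's counterexample \cite{barron88,bsw} shows that Hellinger consistency need not follow, and much work has gone into additional conditions that secure it \cite{bsw,ggr,walker04}. A second line of research asks what an inconsistent posterior must look like. It has pointed to densities that track the data \cite{wlp} and oscillate around the truth \cite{bfw}.

The closest work to ours is \cite{bw25}, which describes inconsistency through the likelihood ratio $R_n(f)=\prod_{i\le n}f(X_i)/f_\star(X_i)$. In a $\beta$-bounded model with KL support, Hellinger inconsistency is shown there to require recurrent posterior mass on a window $\alpha n\le\ln R_n(f)\le\beta n$. Bisection reduces the width to $\chi n$ for any fixed $\chi>0$. In Barron's model the width is zero, since the posterior charges the level set $\ln R_n(f)=\gamma n$ with $\gamma=\ln2$. The authors call this $\gamma$-inconsistency and argue that the general case is close to it in spirit. Their later sufficient condition for consistency \cite{bw26} also controls $\ln R_n$ on the scale $n$. We know of no results on the scales in between.

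How far, then, can the window be narrowed, and for which models? Barron's densities are \emph{flat}: each is $f_\star$ conditioned on a set, so its likelihood ratio has only one nonzero value. We show that densities which are not close to flat need a window of diverging width, and we find the smallest possible order of that width. With $\varepsilon_n$ the prior mass rate defined in \eqref{eq:rate}, the answer is as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Densities carrying the posterior mass & Narrowest window & Theorems\\
\hline
flat & $0$ & \cite{bw25}\\
away from the flat ones & $\varepsilon_n^{-1}$ & \ref{thm:general}, \ref{thm:sharp}\\
away from $f_\star$, in a model with $|\ln(f/f_\star)|\le\beta$ & $\min\{\varepsilon_n^{-2},\sqrt n\}$ & \ref{thm:positive}, \ref{thm:sharp-positive}\\
\hline
\end{tabular}
\end{center}

Here windows are nonrandom and must hold non-vanishing expected posterior mass at a positive fraction of sample sizes. The second row is exact up to constants for the regular rates of Theorem~\ref{thm:sharp}. The third is exact up to a logarithm for polynomial rates. It changes regime at $\varepsilon_n=n^{-1/4}$, which happens to be the rate of Barron's own prior.

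The same method shows that $\gamma$-inconsistency is rigid (Theorem~\ref{thm:rigidity}). Under KL support alone, and outside a set of sample sizes of density zero, posterior mass on $\{R_n(f)=e^{\gamma n}\}$ must come from densities that equal $e^\gamma f_\star$ on a set carrying almost all of their mass. The exceptional set cannot be reduced (Theorem~\ref{thm:exceptional}).

For a fixed $f$, the chance that $\ln R_n(f)$ falls in a short window is controlled by classical anti-concentration inequalities \cite{erdos,rogozin}. The usual way of transferring such a bound to the posterior, by bounding the denominator of Bayes' formula, loses a factor of about $e^{n\varepsilon_n^2}$ and leaves nothing. We instead combine a leave-one-out comparison with a symmetry argument in the spirit of Stein's method \cite{stein,chatterjee}. The error is then governed by the posterior predictive density, an object whose closer study is proposed at the end of \cite{bw25}. Our examples combine Barron's idea of oscillations that average out with the condensation phenomenon of random energy models \cite{derrida81,derrida85}.

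Section~\ref{sec:setup} fixes the framework. Section~\ref{sec:lower} proves the lower bounds on the width, Section~\ref{sec:examples} constructs the matching examples, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Formal setup and preliminary results}\label{sec:setup}

Let $\Pi$ be a prior on a family $\FF$ of densities with respect to a $\sigma$-finite measure $\lambda$ on $\XX$, with $(f,x)\mapsto f(x)$ measurable. We write $F$ for the distribution with density $f$. The data $X_1,X_2,\dots$ are iid from $F_\star$, and $\EE$ denotes expectation under their law. Put
\[
\ell_n(f):=\ln R_n(f),\qquad M_n:=\int R_n\,\dd\Pi,\qquad \Pi_n(\dd f):=\frac{R_n(f)\,\Pi(\dd f)}{M_n},\qquad \hat f_n:=\int f\,\Pi_n(\dd f)
\]
for $n\ge0$, so that $\Pi_n$ is the posterior and $\hat f_n$ the predictive density. The Hellinger distance is given by $d_h^2(f,g):=\int(\sqrt f-\sqrt g)^2\dd\lambda$. Define
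\begin{equation}\label{eq:rate}
r_n:=\inf_{\delta>0}\big\{n\delta-\ln\Pi(\kl(f_\star,f)\le\delta)\big\},\qquad \varepsilon_n^2:=\frac{1+r_n}{n}.
\end{equation}
The density $f_\star$ is in the \emph{KL support} of $\Pi$ if all the prior probabilities in \eqref{eq:rate} are positive, which is equivalent to $\varepsilon_n\to0$. In that case $0<M_n<\infty$ almost surely. The rate $\varepsilon_n$ is a version of the prior mass rate in contraction theory \cite{ggv}. Note that $r_{2n}\le2r_n$.

Following \cite{bw25}, the model is \emph{$\beta$-bounded} if $\Pi_n(\ell_n>\beta n)\to0$ almost surely, as happens when $f\le e^\beta f_\star$ throughout $\FF$. For $\gamma>0$, the posterior is \emph{$\gamma$-inconsistent} if $\limsup_n\Pi_n(\ell_n=\gamma n)=1$ almost surely.

\begin{definition}
A density is \emph{flat} if it equals $e^cf_\star1_A$ for some $c\in\RR$ and some measurable set $A$. Departure from flatness is measured by
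\[
\rho_c(f):=\inf_A\|f-e^cf_\star1_A\|_1=\int\min\{f,|f-e^cf_\star|\}\,\dd\lambda,\qquad \rho(f):=\inf_{c\in\RR}\rho_c(f).
\]
\end{definition}

The true density is flat with $c=0$, and Barron's oscillating densities are flat with $c=\ln 2$. Let $Y(f,x):=\ln\{f(x)/f_\star(x)\}$ when this is finite, and $Y(f,x):=0$ otherwise. Since $|1-e^{-y}|\wedge1\le2(|y|\wedge1)$,
\begin{equation}\label{eq:rho}
\rho_c(f)\le2\int\big(|Y(f,x)-c|\wedge1\big)F(\dd x)+F(f_\star=0).
\end{equation}
Set $\eta_n:=\EE\|\hat f_n-f_\star\|_1$. The last term of \eqref{eq:rho} satisfies
\begin{equation}\label{eq:singular}
\EE\int F(f_\star=0)\,\Pi_n(\dd f)=\EE\int_{\{f_\star=0\}}\hat f_n\,\dd\lambda\le\eta_n/2 .
\end{equation}

The following properties of the predictive density are known \cite{barron98,walker04}. We recall their short proof.

\begin{lemma}\label{lem:predictive}
Assume that $f_\star$ is in the KL support of $\Pi$. Then
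\[
\sum_{n=0}^{N-1}\EE\,\kl(f_\star,\hat f_n)\le r_N,\qquad \sum_{n=0}^{N-1}\eta_n\le\sqrt{2Nr_N},
\]
and $N^{-1}\sum_{n<N}\|\hat f_n-f_\star\|_1\to0$ almost surely.
\end{lemma}

\begin{proof}
By the chain rule, the first sum equals $-\EE\ln M_N$. Restricting $M_N$ to $\{\kl(f_\star,f)\le\delta\}$ and applying Jensen's inequality gives the first bound. The second follows by the Pinsker and Cauchy--Schwarz inequalities. Finally, $M_N^{1/2}/\prod_{n<N}\{1-d_h^2(\hat f_n,f_\star)/2\}$ is a nonnegative martingale, hence almost surely bounded. Therefore $\sum_{n<N}d_h^2(\hat f_n,f_\star)\le-\ln M_N+O(1)$. For every $\tau>0$ we have $M_N\ge e^{-\tau N}$ eventually almost surely \cite[Lemma 4]{bsw}, and $\|\cdot\|_1\le2d_h$ completes the proof.
\end{proof}

\section{Lower bounds on the width of the window}\label{sec:lower}

Throughout this section, $f_\star$ is in the KL support of $\Pi$. Let $Q_n$ be the joint law of $X_{1:n}\sim F_\star^n$ and a posterior draw $f\sim\Pi_n$. Let $\widetilde Q_n$ extend $Q_n$ by drawing $X_{n+1}$ from $f$. We write $Q[G]$ for the expectation of $G$ under $Q$.

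Two facts drive the argument. First, $Q_{n+1}$ is invariant under permutations of the observations. Second, by Bayes' formula, $Q_{n+1}$ has density $f_\star(X_{n+1})/\hat f_n(X_{n+1})$ with respect to $\widetilde Q_n$, so that
\begin{equation}\label{eq:cavity}
|Q_{n+1}[G]-\widetilde Q_n[G]|\le\eta_n\qquad\text{whenever }|G|\le1.
\end{equation}

\begin{lemma}\label{lem:stein}
Let $\psi_i:=\psi(f,X_i)$ for a measurable $\psi$ with $|\psi|\le1$. Suppose that $|Q_{n+1}[G\psi_{n+1}]|\le\zeta$ for every function $G(f,X_{1:n})$ with $|G|\le1$. Then
\[
|Q_{n+1}[H\psi_{n+1}]|\le\zeta+(n+1)^{-1/2}
\]
for every function $H(f,X_{1:n+1})$ with $|H|\le1$ that is symmetric in the observations.
\end{lemma}

\begin{proof}
Let $S:=\sum_{i\le n+1}\psi_i$ and $a:=2\sqrt{n+1}$, and let $g(s)$ be $s/a$ truncated to $[-1,1]$. Then $|s|\le sg(s)+a/4$. Using symmetry twice, and then the Lipschitz property of $g$,
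\begin{align*}
|Q_{n+1}[H\psi_{n+1}]|\le\frac{Q_{n+1}[|S|]}{n+1}&\le Q_{n+1}[g(S)\psi_{n+1}]+\frac a{4(n+1)}\\
&\le Q_{n+1}[g(S-\psi_{n+1})\psi_{n+1}]+\frac1a+\frac a{4(n+1)}.
\end{align*}
The first term on the right is at most $\zeta$, and the other two sum to $(n+1)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:monotone}
Let $T(f,x)$ and $t(f)$ be real measurable functions, and put $W_n:=\sum_{i\le n}T(f,X_i)-t(f)$. Let $m=m(f)$ be the smallest median of $T(f,\cdot)$ under $F$. For every nondecreasing $h:\RR\to[-1,1]$,
\begin{align}
\widetilde Q_n\big[|h(W_{n+1})-h(W_n+m)|\big]&\le2\eta_n+(n+1)^{-1/2},\label{eq:one}\\
\sum_{n=0}^{N-1}\widetilde Q_n\big[|h(W_{n+1})-h(W_n)|\big]&\le6\sqrt N+5\sum_{n=0}^{N-1}\eta_n.\label{eq:sum}
\end{align}
\end{lemma}

\begin{proof}
Let $\psi$ equal $1$ on $\{T>m\}$ and $-1$ on $\{T<m\}$. Because $m$ is a median, we can give $\psi$ a value in $[-1,1]$ on $\{T=m\}$, depending on $f$, so that $\int\psi(f,x)F(\dd x)=0$. Then $\widetilde Q_n[G\psi_{n+1}]=0$ for every bounded $G(f,X_{1:n})$. By \eqref{eq:cavity}, Lemma~\ref{lem:stein} applies with $\zeta=\eta_n$. Monotonicity of $h$ gives
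\[
|h(W_{n+1})-h(W_n+m)|=\{h(W_{n+1})-h(W_n+m)\}\psi_{n+1},
\]
so the left side of \eqref{eq:one} equals $\widetilde Q_n[h(W_{n+1})\psi_{n+1}]$. Now \eqref{eq:one} follows from \eqref{eq:cavity} and Lemma~\ref{lem:stein}.

Next, let $\sigma:=\operatorname{sgn}m$, so that $|h(W_n+m)-h(W_n)|=\sigma\{h(W_n+m)-h(W_n)\}$. Hence
\[
|h(W_{n+1})-h(W_n)|\le2|h(W_{n+1})-h(W_n+m)|+\sigma h(W_{n+1})-\sigma h(W_n).
\]
Put $a_n:=Q_n[\sigma h(W_n)]\in[-1,1]$. By \eqref{eq:cavity} and \eqref{eq:one}, the $n$th term of \eqref{eq:sum} is at most $5\eta_n+2(n+1)^{-1/2}+a_{n+1}-a_n$. Summing over $n$ gives \eqref{eq:sum}.
\end{proof}

For $L\ge0$, let $h_L(w)$ be $w/(L+1)$ truncated to $[-1,1]$. It satisfies
\begin{equation}\label{eq:ramp}
|h_L(w+y)-h_L(w)|\ge\frac{|y|\wedge1}{L+1}\qquad\text{whenever }|w|\le L.
\end{equation}
We can now prove the main inequality, which needs no boundedness assumption.

\begin{theorem}\label{thm:general}
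Assume that $f_\star$ is in the KL support of $\Pi$. For all $n\ge0$ and $L\ge0$,
\[
\sup_{t\in\RR}\EE\int_{\{|\ell_n-t|\le L\}}\rho\,\dd\Pi_n\le(L+1)\Big(5\eta_n+\frac2{\sqrt{n+1}}\Big).
\]
Consequently, for all $N\ge1$,
\[
\frac1N\sum_{n=0}^{N-1}\sup_{t\in\RR}\EE\int_{\{|\ell_n-t|\le L\}}\rho\,\dd\Pi_n\le9(L+1)\,\varepsilon_N.
\]
\end{theorem}

\begin{proof}
Let $c(f)$ be the smallest median of $Y(f,\cdot)$ under $F$. Apply \eqref{eq:one} with $T=Y$, $t(f)=t+c(f)$ and $h=h_L$. Then $W_n+m=\ell_n-t$ almost surely under $Q_n$, and \eqref{eq:ramp} gives
\[
Q_n\Big[1_{\{|\ell_n-t|\le L\}}\int\big(|Y(f,x)-c(f)|\wedge1\big)F(\dd x)\Big]\le(L+1)\big\{2\eta_n+(n+1)^{-1/2}\big\}.
\]
The first claim follows from \eqref{eq:rho} and \eqref{eq:singular}. The second follows from Lemma~\ref{lem:predictive}, because $5\sqrt{2r_N}+4\le9\sqrt{1+r_N}$.
\end{proof}

In words, suppose that at a fraction $\delta$ of the first $N$ sample sizes, some nonrandom window of half-width $L$ captures expected posterior mass $\delta$ from densities with $\rho\ge\delta$. Then $L+1\ge\delta^3/(9\varepsilon_N)$.

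\subsection{Rigidity of $\gamma$-inconsistency}

When the window is centered at $\gamma n$, the height of the flat densities is identified as well, and the conclusion holds along almost every sample path.

\begin{theorem}\label{thm:rigidity}
Assume that $f_\star$ is in the KL support of $\Pi$. Fix $\gamma>0$ and $L\ge0$, and let $(Z_n)$ be either of the sequences
\[
\int_{\{|\ell_n-\gamma n|\le L\}}\rho_\gamma(f)\,\Pi_n(\dd f),\qquad\int_{\{\ell_n=\gamma n\}}F(f\ne e^\gamma f_\star)\,\Pi_n(\dd f),
\]
taking $L=0$ in the second case. Then $N^{-1}\sum_{n<N}\EE Z_n\le21(L+1)\varepsilon_N$, and $N^{-1}\sum_{n<N}Z_n\to0$ almost surely.
\end{theorem}

\begin{proof}
Apply \eqref{eq:sum} with $T=Y-\gamma$ and $t=0$. In the first case, take $h=h_L$ and use \eqref{eq:rho}, \eqref{eq:singular} and \eqref{eq:ramp}. In the second, take $h=\operatorname{sgn}$ and use \eqref{eq:singular} together with $F(f\ne e^\gamma f_\star)\le F(Y\ne\gamma)+F(f_\star=0)$. In both cases, with $C:=12(L+1)$,
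\begin{equation}\label{eq:block}
\sum_{n=0}^{N-1}\EE\big[Z_n-C\|\hat f_n-f_\star\|_1\big]\le C\sqrt N.
\end{equation}
The bound in expectation follows from Lemma~\ref{lem:predictive}, as $12(1+\sqrt{2r_N})\le21\sqrt{1+r_N}$.

Since $t(f)$ is arbitrary in Lemma~\ref{lem:monotone}, inequality \eqref{eq:block} remains true if the center $\gamma n$ is replaced by $\gamma n+t(f)$. Fix $K\in\NN$ and apply this version conditionally on $X_{1:jK}$, with $t(f)=\gamma jK-\ell_{jK}(f)$ and with prior $\Pi_{jK}$, which almost surely retains KL support. We find that
\[
D_j:=\sum_{n=jK}^{(j+1)K-1}\big(Z_n-C\|\hat f_n-f_\star\|_1\big)\quad\text{satisfies}\quad\EE[D_j\mid X_{1:jK}]\le C\sqrt K.
\]
The $D_j$ are uniformly bounded, and $D_j$ is a function of $X_{1:(j+1)K}$. The strong law for martingale differences and Lemma~\ref{lem:predictive} give $\limsup_NN^{-1}\sum_{n<N}Z_n\le C/\sqrt K$ almost surely. Let $K\to\infty$.
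\end{proof}

Equivalently, $Z_n\to0$ almost surely outside a random set of sample sizes of density zero. The definition of $\gamma$-inconsistency asks for mass on the level set infinitely often. Once this happens with positive frequency, the model must contain densities arbitrarily close to $e^\gamma f_\star1_A$, and those densities carry the mass.

\subsection{Ratios bounded above and away from zero}

If the densities cannot vanish, a different choice of $\psi$ cancels the first-order error in \eqref{eq:cavity}.

\begin{theorem}\label{thm:positive}
Assume that $f_\star$ is in the KL support of $\Pi$ and that $e^{-\beta}f_\star\le f\le e^\beta f_\star$ for all $f\in\FF$. There is a constant $C$, depending only on $\beta$, such that for all $L\ge0$ and all $N$ with $\varepsilon_N\le1$,
\[
\frac1N\sum_{n=0}^{N-1}\sup_{t\in\RR}\EE\int_{\{|\ell_n-t|\le L\}}d_h^2(f,f_\star)\,\Pi_n(\dd f)\le C(L+1)\Big(\frac1{\sqrt N}+\varepsilon_N^2\ln\frac2{\varepsilon_N}\Big).
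\]
\end{theorem}

\begin{proof}
We may take $\lambda=F_\star$ and $f_\star=1$. Let $\psi:=e^{-\beta}(1-1/f)$, so that $|\psi|\le1$, and put
\[
v_n(f):=\int\frac{f-1}{\hat f_n}\,\dd F_\star,\qquad\zeta_n:=Q_n[|v_n|].
\]
The law $Q_{n+1}$ has density $f(X_{n+1})/\hat f_n(X_{n+1})$ with respect to $Q_n\otimes F_\star$. Thus $Q_{n+1}[G\psi_{n+1}]=e^{-\beta}Q_n[Gv_n]$ for bounded $G(f,X_{1:n})$, and Lemma~\ref{lem:stein} yields
\[
Q_{n+1}\big[\{h_L(\ell_{n+1}-t)-h_L(\ell_n-t)\}\psi_{n+1}\big]\le2\zeta_n+(n+1)^{-1/2}.
\]
The integrand is nonnegative, because $\psi$ has the sign of $\ln f$. By \eqref{eq:ramp} and $\hat f_n\le e^\beta$, the left side is at least
\[
\frac{e^{-2\beta}}{L+1}\,Q_n\Big[1_{\{|\ell_n-t|\le L\}}\int(|\ln f|\wedge1)\,|f-1|\,\dd F_\star\Big],
\]
and the inner integral is at least $d_h^2(f,f_\star)/C$. It remains to bound the average of $\zeta_n$.

Condition on $X_{1:n}$. Let $\varphi:=1/\hat f_n-\int(1/\hat f_n)\dd F_\star$ and $K_n:=\kl(f_\star,\hat f_n)$. Then
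\[
\int\varphi\,\dd F_\star=0,\qquad\int\varphi\,\dd F=v_n(f),\qquad\int\varphi^2\dd F_\star\le\int(1/\hat f_n-1)^2\dd F_\star\le Cd_h^2(\hat f_n,f_\star)\le CK_n.
\]
For $u>0$ and $k\in\NN$, consider the test $A:=\{x_{1:k}:|k^{-1}\sum_i\varphi(x_i)|>u/2\}$. By Chebyshev's inequality, $F_\star^k(A)\le CK_n/(ku^2)$. Since $f\le e^\beta$, a bound of the same form holds for $F^k(A^c)$ whenever $|v_n(f)|>u$. The $k$-step predictive law $P:=\int F^k\,\Pi_n(\dd f)$ satisfies $P(A)\le2F_\star^k(A)+2d_h^2(P,F_\star^k)$. Therefore
\[
\Pi_n(|v_n|>u)\le P(A)+\frac{CK_n}{ku^2}\le2\,\kl(F_\star^k,P)+\frac{3CK_n}{ku^2}.
\]
By the chain rule, $\EE\,\kl(F_\star^k,P)=\sum_{j=n}^{n+k-1}\EE K_j$. For $\varepsilon_N^2\le u\le e^\beta$ choose $k=\lceil1/u\rceil$, which is at most $N$. Lemma~\ref{lem:predictive} and $r_{2N}\le2N\varepsilon_N^2$ then give
\[
\frac1N\sum_{n=0}^{N-1}Q_n(|v_n|>u)\le C\varepsilon_N^2\Big(k+\frac1{ku^2}\Big)\le\frac{C'\varepsilon_N^2}u.
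\]
Since $|v_n|\le e^\beta$, integration over $u$ shows that $N^{-1}\sum_{n<N}\zeta_n\le\varepsilon_N^2+C'\varepsilon_N^2\ln(e^\beta/\varepsilon_N^2)$.
\end{proof}

\section{Three counterexamples}\label{sec:examples}

We now show that these bounds cannot be substantially improved. Let $\XX=[0,1)$, let $\lambda$ be Lebesgue measure, and let $f_\star=1$. Splitting binary digits gives countably many independent uniform variables on $(\XX,\lambda)$. Each basic set or variable introduced below is built from a different one of them, so all are mutually independent. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $k$ or $L$.

Each prior has the form
\[
\Pi\propto\Gamma_0+\sum_kw_k\Gamma_k,
\]
where the probability measure $\Gamma_k$ is called \emph{stage} $k$. Its marginal likelihood $M_{k,n}:=\int R_n\,\dd\Gamma_k$ has mean one. Hence any nonrandom collection of stages of total weight $w$ contributes $O_P(w)$ to $M_n$. The measure $\Gamma_0$ supplies KL support while contributing little, as the smooth component does in Barron's model.

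\begin{lemma}\label{lem:thin}
Let $z_n>0$ be nondecreasing with $z_n/n\to0$. There is a finite atomless measure $\Gamma_0$, carried by densities as uniformly close to $1$ as we wish, that charges every KL neighborhood of $f_\star$ and satisfies $\int R_n\,\dd\Gamma_0=O_P(e^{-z_n})$. If $z_n/n$ is nonincreasing, then any prior of the above form has $r_n=O(z_n+\ln n)$.
\end{lemma}

\begin{proof}
Let $s$ take the values $\pm1$ with equal probability, and let $y_j:=2\sup_{n\ge j}\sqrt{z_n/n}$. For all sufficiently large $j$, spread mass $j^{-2}e^{-z_j}$ uniformly over the densities $1+us$ with $u\in[y_j,2y_j]\subset(0,1/2]$. With $S_n:=\sum_{i\le n}s(X_i)$,
\[
\ell_n(1+us)\le2u|S_n|-nu^2/2\le4S_n^2/n-nu^2/4.
\]
For $j\le n$ we have $nu^2/4\ge z_n$, and for $j>n$ we have $z_j\ge z_n$. Thus $\int R_n\,\dd\Gamma_0\le2e^{4S_n^2/n}e^{-z_n}=O_P(e^{-z_n})$. The remaining claims follow from $\kl(1,1+us)\le u^2$, using the term $j=n$ to bound $r_n$.
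\end{proof}

Let $p_n$ be the probability mass function of $\mathrm{Bin}(n,1/2)$, and let $\Psi(x):=x\ln(2x)+(1-x)\ln(2-2x)$. Uniformly for $t/n$ in compact subsets of $(0,1)$,
\begin{equation}\label{eq:stirling}
\ln p_n(t)=-n\Psi(t/n)-\tfrac12\ln n+O(1),\qquad\ln\frac{p_n(t)}{p_n(t+1)}=\Psi'(t/n)+O(1/n).
\end{equation}
The next lemma is a binomial version of condensation in the random energy model \cite{derrida81}. When a stage has too few candidates, the posterior selects a count near the largest one available, and this count fluctuates much less than $\sqrt n$.

\begin{lemma}\label{lem:extreme}
Let $B_1,\dots,B_J$ be iid $\mathrm{Bin}(n,1/2)$, and draw an index $I$ with probabilities proportional to $e^{\vartheta B_i}$. Here $J$ and $\vartheta>0$ may depend on $n$, and $\vartheta$ is bounded. Suppose there is a largest integer $t$ with $Jp_n(t)\ge\vartheta$, and put $\kappa:=\ln\{p_n(t)/p_n(t+1)\}$ and $\Delta:=\vartheta-\kappa$. If $\kappa\ge c\vartheta$ and $\Delta\sqrt n\to\infty$, then $B_I=t+O_P(1/\Delta)$, and $\sum_ie^{\vartheta(B_i-t)}$ is bounded away from zero in probability.
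\end{lemma}

\begin{proof}
Since $0<\kappa<\vartheta$ for large $n$, we have $Jp_n(t)\asymp\vartheta$, and $t/n$ stays in a compact subset of $(0,1)$. Log-concavity gives $p_n(t+r)\le p_n(t)e^{-\kappa r}$ for every integer $r$. The two sides are asymptotically equal for $r=o(\sqrt n)$, because the second differences of $\ln p_n$ are $O(1/n)$ there.

Fix $A\ge1$ and let $n$ be large; the constants below do not depend on $A$. As $\kappa/\Delta\ge c$, a union bound shows that $\max_iB_i>t+A/\Delta$ has probability at most $Ce^{-cA}$. For
\[
V_A:=\sum_ie^{\vartheta(B_i-t)}1_{\{B_i\le t-A/\Delta\}},
\]
the preceding estimates give $\EE V_A\asymp\vartheta\sum_{r\ge A/\Delta}e^{-\Delta r}\asymp(\vartheta/\Delta)e^{-A}$. The summands of $V_A$ are independent and at most $e^{-A-\kappa A/\Delta}$, so $\operatorname{Var}V_A\le Ce^{-cA}(\EE V_A)^2$. Hence $V_A\ge\EE V_A/2$ except with probability $Ce^{-cA}$, which proves the second claim. It also shows that $B_I\le t-2A/\Delta$ has probability at most $Ce^{-cA}+2\EE V_{2A}/\EE V_A\le Ce^{-cA}+Ce^{-A}$, which completes the proof of the first.
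\end{proof}

\subsection{The narrowest window}

\begin{theorem}\label{thm:sharp}
Let $\gamma>0$. Let $\omega_n>0$ be nonincreasing with limit zero, and suppose that $n^a\omega_n$ is nondecreasing for some $a<1/2$. There are $c>0$ and an atomless prior on uniformly bounded densities such that $\varepsilon_n\asymp\omega_n$ and the following hold.
\begin{enumerate}
\item[(i)] If $L_n\omega_n\to\infty$, then $\EE\,\Pi_n(\rho\ge c,\ |\ell_n-\gamma n|\le L_n)\to1$.
\item[(ii)] For all large $n$ and all $L\ge0$,
\[
\EE\,\Pi_n(\rho\ge c,\ |\ell_n-\gamma n|\le L)\ge c\min\{1,(L+1)\omega_n\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Put $u_k:=\omega_{2^k}$ and $x_k:=2^ku_k^2$, so that $2^{1-2a}\le x_{k+1}/x_k\le2$. We use only stages $k$ so large that $(1+u_k)^2\le e^{\gamma/4}$ and $u_k^2\le1/5$.

For stage $k$, take sets $A_i$ and $A'_j$ of measure $1/2$, for $i,j\le J_k:=\lceil e^{x_k/32}\rceil$. Take also sets $E_l$ of measure $e^{-\gamma/2}$, for $l\le K_k:=\lceil e^{\gamma2^k/2}\rceil$. Define
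\begin{align*}
g&:=\{1+u_k(2\cdot1_{A_i}-1)\}\,\{1+u_k(2\cdot1_{A'_j}-1)\}\,e^{\gamma/2}1_{E_l},\\
v&:=\exp\{\gamma+\tfrac\gamma4(1_{A_i}-1_{A'_j})\}.
\end{align*}
Then $g$ is a density and $g\le v$. Its first two factors will localize the numbers of observations in $A_i$ and $A'_j$. Its third factor will eliminate the stage near sample size $2^k$.

We now replace $g$ by a random density whose nonzero values are those of $v$. Let $U$ and $D$ be variables on $\XX$, uniform on $[0,1)$ and $\{1,\dots,8^k\}$ respectively. For $\theta\in[0,1)^{8^k}$, put
\[
f:=v\,1_{\{(U+\theta_D)\bmod1\,<\,g/v\}}.
\]
Integrating over $U$ shows that $f$ is a density. Under $\Gamma_k$, let $i,j,l,\theta$ be independent and uniform; this measure is atomless. Each such $f$ gives mass $(1-u_k^2)/4\ge1/5$ to each of $\{f=e^{5\gamma/4}\}$ and $\{f=e^{3\gamma/4}\}$. Hence $\rho(f)\ge(1-e^{-\gamma/4})/5$.

Set $w_k:=\exp(-4\sum_{m<k}x_m)$. Apply Lemma~\ref{lem:thin} with $z_n=Cn\omega_n^2$. Since $x_k$ grows geometrically, we can choose $C$ so that $e^{-z_n}\le w_{k+1}$ whenever $n\ge2^{k-2}$. The lemma gives $\varepsilon_n=O(\omega_n)$.

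\emph{One stage.} Let $2^{k-2}\le n\le2^{k+1}$, and let $B_i$ and $B'_j$ count the observations in $A_i$ and $A'_j$. Whenever $R_n(f)>0$,
\begin{equation}\label{eq:difference}
\ell_n(f)=\gamma n+\tfrac\gamma4(B_i-B'_j).
\end{equation}
With probability tending to one, $D(X_1),\dots,D(X_n)$ are distinct. On this event, the average of $R_n(f)$ over $\theta$ equals $R_n(g)$. Thus $M_{k,n}=ZZ'Z''$, where the three terms are the average likelihoods of the three factors of $g$. Moreover, within the stage, $i$ and $j$ are independent a posteriori, with probabilities proportional to $e^{\vartheta B_i}$ and $e^{\vartheta B'_j}$, where $\vartheta:=\ln\{(1+u_k)/(1-u_k)\}\sim2u_k$.

By \eqref{eq:stirling}, the integer $t$ of Lemma~\ref{lem:extreme} satisfies $n\Psi(t/n)\sim x_k/32$. Since $\Psi(1/2+y)\sim2y^2$ as $y\to0$, we get $\kappa\sim(u_k/2)\sqrt{2^k/n}$. So $\kappa\asymp\Delta\asymp\omega_n$, and within the stage
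\begin{equation}\label{eq:pinned}
B_i=t+O_P(1/\omega_n),\qquad B'_j=t+O_P(1/\omega_n).
\end{equation}

\emph{Comparison of stages.} Suppose that $2^{k-2}\le n\le2^k$. For a single $i$, the first factor of $g$ has log-likelihood $(n/2)\ln(1-u_k^2)+O_P(\sqrt{x_k})$. Hence $Z,Z'\ge J_k^{-1}e^{-x_k}\ge e^{-3x_k/2}$ with probability tending to one. On the other hand,
\begin{equation}\label{eq:later}
\int R_n\,\dd\Gamma_0+\sum_{m>k}w_mM_{m,n}=O_P(w_{k+1})=o_P(w_ke^{-3x_k}).
\end{equation}
At any sample size $n$, the number of sets $E_l$ of stage $k$ that contain all observations is $\mathrm{Bin}(K_k,e^{-\gamma n/2})$. The term $Z''$ is this number divided by its mean, and $M_{k,n}=0$ when the number is zero.

To prove (i), choose $k$ with $\frac382^k\le n<\frac342^k$. With probability tending to one, all stages up to $k-2$ have marginal likelihood zero, and $Z''\ge1/2$ in stage $k$. By \eqref{eq:later}, the posterior mass of stages $k-1$ and $k$ together tends to one in probability. Both satisfy \eqref{eq:difference} and \eqref{eq:pinned}, which proves (i).

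To prove (ii), choose instead $k$ with $2^{k-1}<n\le2^k$. The binomial count has mean at most $2$ in stage $k-1$, so it vanishes with probability at least $c$. In stage $k$ its mean is at least $1$, so $Z''\ge1/2$ with probability at least $1/8$, by the Paley--Zygmund inequality. The counts of all older stages vanish with probability tending to one. Thus the following hold together on an event $G$ of probability at least $c$:
\begin{itemize}
\item all stages before $k$ have marginal likelihood zero;
\item in stage $k$, the $D(X_m)$ are distinct and $Z''\ge1/2$;
\item the left side of \eqref{eq:later} is at most $w_ke^{-3x_k}/2$.
\end{itemize}
The event $G$ and the two arrays $(B_i)$ and $(B'_j)$ of stage $k$ are independent. On $G\cap\{Z,Z'\ge e^{-3x_k/2}\}$, stage $k$ has posterior mass at least $1/2$. Define
\[
\nu(s):=\EE\Big[1_{\{Z\ge e^{-3x_k/2}\}}\frac{\sum_ie^{\vartheta B_i}1_{\{B_i=s\}}}{\sum_ie^{\vartheta B_i}}\Big].
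\]
By \eqref{eq:difference} and independence, the expectation in (ii) is at least $c\sum_{|s-s'|\le4L/\gamma}\nu(s)\nu(s')$. By \eqref{eq:pinned}, $\nu$ gives mass at least $1/2$ to an interval of length $C/\omega_n$. Cover this interval by $O(1+1/\{(L+1)\omega_n\})$ disjoint blocks of $\lfloor4L/\gamma\rfloor+1$ consecutive integers. The Cauchy--Schwarz inequality, applied to the masses of the blocks, yields (ii).

Finally, (ii) with $L=0$ and Theorem~\ref{thm:general} give $\varepsilon_n\ge c\omega_n$.
\end{proof}

Part (ii) matches Theorem~\ref{thm:general} and the bounds in expectation of Theorem~\ref{thm:rigidity}, including for the exact level set $L=0$. Part (i) shows that rigidity is lost for every $L_n\to\infty$, however slow. Indeed, the sequence
\[
\omega_n:=\max_{j\le n}\Big\{(j/n)^{1/4}\sup_{i\ge j}(1+L_i)^{-1/2}\Big\}
\]
satisfies the hypotheses, and $L_n\omega_n\to\infty$.

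The comparison of stages used only $g\le v$, which gives two further examples. Taking $v\equiv e^\gamma$ produces an atomless $\gamma$-inconsistent prior, a possibility doubted in \cite{bw25}. Taking $v\equiv e^{\gamma'}$, with $\gamma'$ uniform on $[\gamma,2\gamma]$ a priori, makes the posterior law of $\ell_n/n$ converge to that uniform law in total variation, in probability. In the latter $\beta$-bounded model, every window of width $o(n)$ has vanishing expected posterior mass.

\subsection{Densities that do not vanish}

\begin{theorem}\label{thm:sharp-positive}
Let $\beta>0$ and $0<a<1/2$. There are $c>0$ and a prior on densities $e^{-\beta}\le f\le e^\beta$, with $\varepsilon_n=O(n^{-a})$, such that for all large $n$ and all $L\ge0$,
\[
\sup_{t\in\RR}\EE\,\Pi_n\big(d_h(f,f_\star)\ge c,\ |\ell_n-t|\le L\big)\ge c\min\big\{1,(L+1)n^{-\min\{2a,1/2\}}\big\}.
\]
\end{theorem}

\begin{proof}
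Choose $q\in(1/2,1)$ with $2q,\,2-2q\in[e^{-\beta},e^\beta]$, and put $\gamma:=\Psi(q)$ and $\vartheta:=\Psi'(q)$. Stage $k$ is uniform on $J_k:=\lceil e^{\gamma m_k}\rceil$ densities, where $m_k\ge k$ is specified below. The $i$th density equals $2q$ on a set $A_i$ of measure $1/2$, and $2-2q$ elsewhere. All these densities are at the same positive Hellinger distance from $f_\star$. If $B_i$ counts the observations in $A_i$, then $\ell_n=\vartheta B_i+n\ln(2-2q)$.

By the pigeonhole principle, it suffices to show the following. With probability at least $1/2$, a posterior draw comes from some stage and has its count in one of a bounded number of nonrandom intervals of length $O(n^{\min\{2a,1/2\}})$.

For $0\le s\le1/2$, subadditivity and Hoeffding's lemma give
\[
\EE M_{k,n}^{1-s}\le J_k^s\Big(\int f^{1-s}\dd\lambda\Big)^n\le2\exp\{-s\gamma(n-m_k)+Cns^2\}.
\]
Take $s$ to be a small multiple of $(n-m_k)/n$. By Markov's inequality and a union bound, with probability tending to one,
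\begin{equation}\label{eq:old}
M_{k,n}\le n^4e^{-c(n-m_k)^2/n}\qquad\text{for all $k$ with }m_k\le n.
\end{equation}

\emph{The case $a\ge1/4$.} Take $m_k:=k(\ln4)/\gamma$, $w_k:=k^{-2}$ and $z_n:=2\ln(n+2)$, so that $\varepsilon_n^2=O(n^{-1}\ln n)$. Since $\operatorname{Var}M_{k,n}\le2^n4^{-k}$, the stages $k\ge n$ contribute at least $1/(2n)$ with probability tending to one. Compared with this, $\Gamma_0$ is negligible, and so are the stages with $m_k\le n/2$, by \eqref{eq:old}. The other stages have total weight $O(1/n)$. Each of their densities satisfies $\EE[R_n1_{\{|B_i-qn|>A\sqrt n\}}]\le A^{-2}$, by Chebyshev's inequality for $\mathrm{Bin}(n,q)$. Hence the count of a posterior draw is $qn+O_P(\sqrt n)$.

\emph{The case $a<1/4$.} Let $b:=1-2a\in(1/2,1)$ and $m_k:=k^{1/(1-b)}$, so that $m_{k+1}-m_k\asymp m_k^b$. Take $w_k:=e^{-Am_k^b}$ and $z_n:=An^b$, with $A$ to be chosen. Then $\varepsilon_n=O(n^{-a})$.

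Consider a stage with $n-m_k\asymp n^b$. By \eqref{eq:stirling}, the integer $t$ of Lemma~\ref{lem:extreme} satisfies $n\Psi(t/n)=\gamma m_k+O(\ln n)$. Thus $q-t/n\asymp\Delta\asymp n^{b-1}$, and within this stage the posterior count is $t+O_P(n^{2a})$. Also $J_k^{-1}\asymp p_n(t)$, and
\[
\ln\{p_n(t)(2-2q)^ne^{\vartheta t}\}=-n\{\Psi(t/n)-\Psi(q)-\Psi'(q)(t/n-q)\}+O(\ln n)\ge-Cn^{2b-1}.
\]
For every large $n$ there is a stage with $n^b\le n-m_k\le Cn^b$. By the second claim of Lemma~\ref{lem:extreme}, it has $M_{k,n}\ge\exp(-C_0n^{2b-1})$ with probability tending to one, where $C_0$ does not depend on $A$.

Set $A:=4(C_0+1)$. For $0\le m\le n$,
\[
bn^{b-1}(n-m)\le n^b-m^b\le n^{b-1}(n-m).
\]
Since $b>1/2$, the stage just found contributes at least $\exp\{-An^b+(A/4+1)n^{2b-1}\}$. Three other contributions are negligible in comparison. The measure $\Gamma_0$ contributes $O_P(e^{-An^b})$. The stages with $n-m_k<n^b/4$ have total weight at most $Cn\exp(-An^b+An^{2b-1}/4)$. Finally, if $C_1$ is large, \eqref{eq:old} shows that each of the at most $n$ stages with $n-m_k>C_1n^b$ contributes at most $e^{-An^b}$. Only a bounded number of stages remain, all with $n-m_k\asymp n^b$. This proves the claim.
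\end{proof}

\subsection{Exceptional sample sizes}

The last example shows that density zero is the only restriction on the sample sizes at which rigidity can fail. It uses two nested families of sets, as in the generalized random energy model \cite{derrida85}. The first prevents a certain count from being too small, and the second prevents it from being too large.

\begin{theorem}\label{thm:exceptional}
Let $\gamma>0$, and let $\mathcal N\subset\NN$ be an infinite set of density zero. There are $c>0$ and a prior on uniformly bounded densities, with $f_\star$ in its KL support, such that for every $\delta<1$,
\[
\liminf_{n\to\infty,\ n\in\mathcal N}F_\star^\infty\big(\Pi_n(\rho\ge c,\ \ell_n=\gamma n)>\delta\big)\ge c.
\]
In particular, the posterior is $\gamma$-inconsistent.
\end{theorem}

\begin{proof}
\emph{Construction.} Write $\mathcal N=\{n_1<n_2<\cdots\}$, discarding finitely many elements so that the estimates below hold for every stage. Fix $u\in(0,1/2)$ with $v_0:=2(1-u)<e^\gamma$, and put $\xi:=(1-u)/u>1$.

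For stage $k$, write $n=n_k$ and $m:=\lfloor un\rfloor$. Define $v_1$ by $v_0^{n-m}v_1^m=e^{\gamma n}$, and let $\pi:=2u/v_1$. As $k\to\infty$, $v_1$ tends to a finite limit larger than $v_0$. So $\xi\pi=v_0/v_1$ stays in a compact subset of $(0,1)$. Take sets $A_i$ of measure $1/2$ and $E_{ij}$ of measure $\pi$, for $i\le I:=\lceil1/p_n(m)\rceil$ and $j\le J:=\lceil\pi^{-m}\rceil$. Let $\Gamma_k$ be uniform on the densities
\[
f_{ij}:=v_01_{A_i^c}+v_11_{A_i\cap E_{ij}}.
\]
They give mass $1-u$ to $\{f=v_0\}$ and $u$ to $\{f=v_1\}$, so $\rho(f_{ij})\ge c$.

At any sample size, let $B_i$ count the observations in $A_i$, and call $i$ \emph{alive} if some $f_{ij}$ has positive likelihood. The $\mathrm{Bin}(n,u)$ probability of $m$ is of the same order, $n^{-1/2}$, as the largest one. This implies
\[
p_n(m+s)\le C\xi^sp_n(m)\qquad\text{for all integers }s.
\]

\emph{Stage $k$ at sample size $n$.} The probability that $i$ is alive with $B_i=m+s$ is at most
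\begin{equation}\label{eq:alive}
p_n(m+s)\min\{1,2\pi^s\}\le Cp_n(m)e^{-c|s|}.
\end{equation}
For $s=0$ it is at least $(1-e^{-1})p_n(m)$. The indices $i$ are independent, $Ip_n(m)\in[1,2]$, and $p_n(m)\to0$. Therefore, with probability at least $c$, no index is alive. Also, with probability at least $c$, exactly one index is alive and it has $B_i=m$. On this second event, all densities of the stage with positive likelihood have $\ell_n=\gamma n$, and
\begin{equation}\label{eq:hit}
M_{k,n}\ge\frac{e^{\gamma n}}{IJ}\ge\frac14\binom nmu^m(1-u)^{n-m}\ge\frac c{\sqrt n}.
\end{equation}

\emph{Stage $k$ at sample size $n+d$, with $d\ge1$.} Each further observation leaves a given likelihood positive with probability $\tau:=(1+\pi)/2$. So the probability that some index is alive is at most
\[
C\sum_s\xi^s\min\{1,\pi^s\tau^d\}\le Ce^{-cd},
\]
as one sees by splitting the sum at $s=-c'd$ for a small $c'>0$. Thus $M_{k,n+d}=0$ with probability at least $\max\{c,1-Ce^{-cd}\}$.

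\emph{Stage $k$ at sample size $n-d\ge1$, with $d\ge1$.} Here $p_{n-d}\le2^dp_n$. As in \eqref{eq:alive}, for $A\ge1$ the probability that some alive index has $|B_i-m|>Ad$ is at most $C2^de^{-cAd}$. The expected contribution to $M_{k,n-d}$ of indices with $|B_i-m|\le Ad$ equals the $\mathrm{Bin}(n-d,u)$ probability of that range. It is therefore at most $CAd/\sqrt{n-d}$.

\emph{Comparison of stages.} Let $K_k:=1+\inf_{j\ge k}n_j/j$, which increases to infinity. Set $w_1:=1$ and $w_{k+1}:=w_k/\{K_k(1+n_{k+1}-n_k)\}$. By concavity of the logarithm and $k/n_k\to0$,
\[
-\ln w_k\le2k\ln(1+n_k/k)=o(n_k).
\]
We may therefore apply Lemma~\ref{lem:thin} with $z_n:=\ln(n+1)-\ln w_k$ for $n_k\le n<n_{k+1}$, and $z_n:=\ln(n+1)$ for $n<n_1$.

Consider sample size $n_k$. By independence, all earlier stages have marginal likelihood zero with probability at least $\prod_{d\ge1}\max\{c,1-Ce^{-cd}\}>0$. Independently of this, the event leading to \eqref{eq:hit} has probability at least $c$. The measure $\Gamma_0$ contributes $O_P(w_k/n_k)$.

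For the later stages, exclude an event of probability at most $\sum_{d\ge1}C2^de^{-cAd}$, which is arbitrarily small for large $A$. Off this event, their total contribution is bounded by a random variable with mean at most
\[
\frac{CA}{\sqrt{n_k}}\sum_{l>k}w_l(n_l-n_k)\le\frac{CAw_k}{\sqrt{n_k}}\sum_{j\ge1}K_k^{-j}=o\Big(\frac{w_k}{\sqrt{n_k}}\Big).
\]
Their contribution is thus $o_P(w_k/\sqrt{n_k})$, and comparison with \eqref{eq:hit} proves the stated bound.

It follows that, for every $\delta<1$, the event that $\Pi_n(\ell_n=\gamma n)>\delta$ infinitely often has positive probability. This event is invariant under finite permutations of the data, so the Hewitt--Savage law gives it probability one.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The necessary condition of \cite{bw25} locates the log-likelihood ratio of an inconsistent posterior on the scale $n$, whereas in Barron's model it is known exactly. Our results show that the second behavior, when it occurs with positive frequency, is specific to Barron's flat densities. Densities away from these require a nonrandom window of width at least of order $1/\varepsilon_n$. For polynomial rates, the window must be wider still when $f/f_\star$ is bounded above and away from zero. For such densities, then, the necessary condition cannot be sharpened into concentration on a level set, or on any bounded nonrandom window, except along a sparse set of sample sizes. The examples are artificial and serve only to show that these limits are attained.

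\subsection{Future work}

Three questions remain. We do not know whether the logarithm in Theorem~\ref{thm:positive} is needed. The windows of Theorem~\ref{thm:sharp-positive} are not centered at $\gamma n$ when $a<1/4$, and that centering may force width $\sqrt n$ at every rate when $|\ln(f/f_\star)|$ is bounded. Finally, all our windows are nonrandom. Allowing the center to depend on the data would describe the spread of the log-likelihood within a single posterior sample, which can be computed without knowing $f_\star$.

\end{document}
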